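# PRESCRIBED CONVERGENCE HISTORIES FOR THE EXACT JACOBI-DAVIDSON SVD METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how irregular and how slow Hochstenbach's JDSVD method can be, in exact arithmetic and with exactly solved correction equations. Let $A$ be any real $m\times n$ matrix with singular values $\sigma_1>\dots>\sigma_p>0$, where $p=\min\{m,n\}\ge2$. When the standard variant is used to find $\sigma_p$, its approximations are known to satisfy $0\le\theta_k\le\sigma_k$. We show that every sequence with $0<\theta_k<\sigma_k$ $(1\le k<p)$ arises from suitable starting vectors and exact corrections. For almost every sequence these corrections are unique. For the largest singular value we find the lower envelope of all convergence curves. In both cases all $p$ steps can be needed. With a small fixed target, this happens from starting vectors for which Jacobi-Davidson on the augmented matrix reaches a prescribed accuracy in four steps. Finally, if the standard variant for $\sigma_p$ is restarted at a fixed dimension below $p$, it can converge cubically to zero from starting vectors arbitrarily close to the wanted ones.

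**Key words.** Jacobi-Davidson, singular value decomposition, JDSVD, prescribed convergence, lower bound, spurious singular value, restart.

**AMS subject classifications.** 65F15 (65F18).

## 1. Introduction

Consider the computation of the largest or smallest singular triple of a real $m\times n$ matrix $A$ by the JDSVD method of Hochstenbach [3]. The method maintains a left and a right search space. It solves one correction equation per step, and gives one half of the solution to each space.

Three facts about its convergence are found in [3]. The $j$-th largest approximate singular value increases monotonically and stays below or at $\sigma_j$ [3, Th. 4.3]. The exact correction improves a good approximation cubically [3, Prop. 6.2]. The process takes at most $\max\{m,n\}$ steps [3, §7.3]. The experiments in [3] also show irregular convergence to the smallest singular value, and suggest that JDSVD is usually somewhat faster than Jacobi-Davidson (JD) [12] on the augmented matrix
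$$M=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.\tag{1.1}$$
Later work has addressed the extraction [4], the accuracy required of the inner iterations [6], and their cost for clustered singular values [7]. It is well understood that the standard extraction may return a poor approximation from good search spaces [3, §4.4], [4]. We know of no result on how long this can persist in the spaces that JDSVD itself generates.

Such questions have been studied for Krylov methods. The closest precedent is due to Scott [11]. For a given symmetric matrix with distinct eigenvalues, he prescribes the Ritz values of the penultimate Lanczos step, and so postpones convergence to the last step. Entire histories can be prescribed for GMRES [2] and Arnoldi [1], but there a generally nonnormal matrix is constructed to fit the history.

We prescribe an entire history of JDSVD while keeping the matrix fixed. We assume only that its singular values are simple and positive. Hence no condition on their gaps or on the condition number can improve the resulting bounds. In particular, the bound of $n$ steps is attained for every square matrix of this kind.

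The construction exploits the splitting of the correction. For a symmetric matrix, the exact JD correction does not lie in the search space as long as the Ritz value is not an eigenvalue; this follows from [13, Th. 3.3]. In JDSVD, one *half* of the correction can vanish. Near such a situation one search space is expanded with a very short vector, and small changes in the starting vectors control its direction. We show that this can be arranged in all steps at once.

Notation and known results are collected in §2. We describe a degenerate process in §3, and perturb it into a true run of JDSVD in §4. The consequences for convergence follow in §5. Other extractions, the comparison with JD, and restarts are treated in §6, and §7 contains conclusions and limitations.

## 2. Preparations

Throughout, $A$ is a real $m\times n$ matrix with $p:=\min\{m,n\}\ge2$ and singular values
$$\sigma_1>\sigma_2>\dots>\sigma_p>0 .$$
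Its singular vectors are $u_{*,j}$ and $v_{*,j}$, and we put $\sigma_{p+1}:=0$. Norms are two-norms, and the distance of two subspaces is that of their orthogonal projectors. The coordinate vectors are $e_j$, and $\mathcal E_k:=\operatorname{span}(e_1,\dots,e_k)$. Vectors are padded with zeros where necessary. We write $(a,b)$ for a stacked column vector and $\mathcal K_k(L,g)$ for $\operatorname{span}(g,Lg,\dots,L^{k-1}g)$.

For unit vectors $u,v$, put $\theta=u^TAv$ and $r=(Av-\theta u,\;A^Tu-\theta v)$. Then
$$\|r\|^2=\|Av\|^2+\|A^Tu\|^2-2\theta^2.\tag{2.1}$$
With $P=\operatorname{diag}(I-uu^T,\,I-vv^T)$, the correction equation of [3, Alg. 4.1] is
$$P(M-\theta I)P\,(s,t)=-r,\qquad s\perp u,\quad t\perp v.\tag{2.2}$$
In terms of $\widetilde u=u+s$ and $\widetilde v=v+t$, it says that for some $\alpha,\beta$
$$A\widetilde v=\theta\widetilde u+\alpha u,\qquad A^T\widetilde u=\theta\widetilde v+\beta v,\qquad u^T\widetilde u=v^T\widetilde v=1.\tag{2.3}$$

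Let the columns of $U$ and $V$ be orthonormal bases of the search spaces $\mathcal U$ and $\mathcal V$. An *extraction* computes unit vectors $c,f$ from the matrices
$$H=U^TAV,\qquad G=V^TA^TAV,\qquad \widetilde G=U^TAA^TU,\tag{2.4}$$
and returns $u=Uc$ and $v=Vf$. The result must not depend on the chosen bases, and we do not distinguish $(u,v)$ from $(-u,-v)$. The *standard* extraction takes for $c,f$ the singular vectors of $H$ belonging to its smallest or largest singular value, according to which one of $A$ is wanted.

**Definition 2.1.** *An* exact run *of length $N$ consists of $k$-dimensional spaces $\mathcal U_k,\mathcal V_k$ and pairs $(u_k,v_k)$ extracted from them, for $1\le k\le N$, such that*
$$\mathcal U_{k+1}=\mathcal U_k+\operatorname{span}(\widetilde u_k),\qquad \mathcal V_{k+1}=\mathcal V_k+\operatorname{span}(\widetilde v_k)\qquad(k<N),$$
*where $(\widetilde u_k,\widetilde v_k)$ solves (2.3) for $(u_k,v_k)$. The run is* regular *if for each $k<N$ the operator in (2.2) is nonsingular on the range of $P$.*

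In a regular run the corrections are unique. The residual in step $k$ is denoted by $r_k$. Orthogonal changes of the left and right coordinates carry exact runs to exact runs.

We need the following classical facts. Eigenvalues $\lambda_j$ are numbered in decreasing order.

**Lemma 2.2.** [5, §4.3] *Let $L$ be a symmetric $p\times p$ matrix.*

*(a) If $E$ is symmetric of rank at most one, then $\lambda_j(L+E)\ge\lambda_{j+1}(L)$ for $j<p$.*

*(b) If $V$ has $k$ orthonormal columns, then $\lambda_{j+p-k}(L)\le\lambda_j(V^TLV)\le\lambda_j(L)$ for $j\le k$.*

**Lemma 2.3.** [10, Chs. 7 and 12], [8] *Let $L$ be a diagonal $p\times p$ matrix with distinct diagonal entries, let $g$ have no zero entry, and let $k<p$.*

*(a) The space $\mathcal K_k(L,g)$ has dimension $k$ and contains no eigenvector of $L$.*

*(b) Its Ritz values $\mu_1,\dots,\mu_k$ are distinct. The Ritz vectors with indices in a nonempty set $J$ span $\mathcal K_{|J|}\big(L,\prod_{i\notin J}(L-\mu_iI)g\big)$.*

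*(c) If $k=p-1$, then no $\mu_i$ is an eigenvalue of $L$.*

We also use the implicit function theorem and Brouwer's fixed point theorem; see, for example, [9].

## 3. A degenerate process

By *data* we mean a vector $z=(d_1,\dots,d_p,\theta_1,\dots,\theta_{p-1})$ in which the $d_j$ are distinct and positive, and
$$0<\theta_k<d_k,\qquad \theta_k\notin\{d_1,\dots,d_{k-1}\}\qquad(1\le k<p).\tag{3.1}$$
The data form an open subset of $\mathbb R^{2p-1}$. Later the $d_j$ will be the singular values of $A$ in some order.

Put $D=\operatorname{diag}(d_1,\dots,d_p)$, and define $\phi_k\in(0,\pi/2)$ by $\cos\phi_k=\theta_k/d_k$. Define unit vectors by
$$x_p=e_p,\qquad x_k=\cos\phi_k\,e_k+\sin\phi_k\,x_{k+1},$$
$$y_1=x_1,\qquad y_{k+1}=\sin\phi_k\,e_k-\cos\phi_k\,x_{k+1},$$
and let $\mathcal X_k=\operatorname{span}(e_1,\dots,e_{k-1},x_k)$. By induction, $y_1,\dots,y_k$ is an orthonormal basis of $\mathcal X_k$. For $k<p$ we have
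$$e_k=\cos\phi_k\,x_k+\sin\phi_k\,y_{k+1},\qquad Dx_k=\theta_ke_k+\sin\phi_k\,Dx_{k+1}.\tag{3.2}$$

We regard $\mathcal X_k$ and $\mathcal E_k$ as left and right search spaces for $D$. In the bases $e_1,\dots,e_{k-1},x_k$ and $e_1,\dots,e_k$, the matrices (2.4) are
$$\begin{aligned}H&=\operatorname{diag}(d_1,\dots,d_{k-1},\theta_k),\\ G&=\operatorname{diag}(d_1^2,\dots,d_{k-1}^2,d_k^2),\\ \widetilde G&=\operatorname{diag}(d_1^2,\dots,d_{k-1}^2,\|Dx_k\|^2).\end{aligned}\tag{3.3}$$
These spaces thus offer $k-1$ exact singular triples and one further triple $(\theta_k,x_k,e_k)$.

**Definition 3.1.** *An extraction is* compatible *with the data $z$ if, for every $k<p$, it is continuous in a neighborhood of the matrices (3.3), and it returns $(x_k,e_k)$ from $\mathcal X_k,\mathcal E_k$ for all data sufficiently close to $z$.*

Singular vectors belonging to a simple positive singular value depend continuously on the matrix. So the standard extraction for the smallest singular value is compatible if $\theta_k<d_j$ for all $j<k$. The one for the largest is compatible if $\theta_k>d_j$ for all $j<k$.

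The next lemma determines the correction of the extra triple.

**Lemma 3.2.** *For the matrix $D$ and the pair $(u,v)=(x_k,e_k)$, $k<p$, a solution of (2.3) is*
$$\widetilde u=e_k/\cos\phi_k=x_k+\tan\phi_k\,y_{k+1},\qquad \widetilde v=e_k,\qquad \alpha=0,\qquad\beta=d_k^2/\theta_k-\theta_k.\tag{3.4}$$
*The operator in (2.2) is nonsingular on the range of $P$ if*
$$\theta_k\notin\{d_1,\dots,d_p\}\quad\text{and}\quad \Delta_k:=\sum_{j>k}(e_j^Tx_k)^2\,\frac{d_k^2-d_j^2}{d_j^2-\theta_k^2}\ne0.\tag{3.5}$$

*Proof.* Substitution verifies (3.4). Write $\theta=\theta_k$ and consider the homogeneous system
$$Dt=\theta s+\alpha x_k,\qquad Ds=\theta t+\beta e_k,\qquad x_k^Ts=e_k^Tt=0.$$
Its rows give $s_j=\alpha\theta\,e_j^Tx_k/(d_j^2-\theta^2)$ for $j\ne k$, and $s_k=-\alpha\cos\phi_k/\theta$. Now
$$\frac{\cos^2\phi_k}{\theta^2}=\frac{\sin^2\phi_k}{d_k^2-\theta^2},\qquad \sin^2\phi_k=\sum_{j>k}(e_j^Tx_k)^2 .$$
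Therefore $0=x_k^Ts=\alpha\theta\Delta_k/(d_k^2-\theta^2)$. It follows that $\alpha=0$, then $s=0$, and then $t=0$. $\square$

The correction (3.4) expands $\mathcal X_k$ to $\mathcal X_{k+1}$, but its right half is zero. The spaces $\mathcal X_k,\mathcal E_k$ therefore do not form an exact run.

## 4. From the degenerate process to an exact run

Our main result says that there are exact runs arbitrarily close to this process, with the same matrix and the same values $\theta_k$.

**Theorem 4.1.** *Let $d_1,\dots,d_p$ be the singular values of $A$ in any order, and write $A=\widehat UD\widehat V^T$, where $\widehat U$ and $\widehat V$ have orthonormal columns. Let $\theta_1,\dots,\theta_{p-1}$ satisfy (3.1), and let the extraction be compatible with these data. For every $\delta>0$ there is an exact run of length $p$ for $A$ such that, for $1\le k<p$:*

*(a) $u_k^TAv_k=\theta_k$;*

*(b) $u_k,v_k,\mathcal U_k,\mathcal V_k$ are within $\delta$ of $\widehat Ux_k,\widehat Ve_k,\widehat U\mathcal X_k,\widehat V\mathcal E_k$, respectively;*

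*(c) $\|r_k\|^2>d_k^2-\theta_k^2$.*

*The spaces $\mathcal U_p$ and $\mathcal V_p$ are the ranges of $A$ and $A^T$. If (3.5) holds for all $k<p$, the run can be taken regular.*

The proof builds a nearby matrix one row and column at a time, so that it has a known exact run. A fixed point argument then restores the singular values and the $\theta_k$.

### 4.1. Building a matrix step by step

A *state* of order $k<p$ is a triple $S=(H,a,b)$ with $H\in\mathbb R^{k\times k}$ and $a,b\in\mathbb R^k$. A $p\times p$ matrix $B$ *has the state* $S$ if
$$B=\begin{pmatrix}H&bh^T\\ga^T&*\end{pmatrix}\quad\text{for some unit vectors }g,h\in\mathbb R^{p-k}.$$
For $B$ and the search spaces $\mathcal U=\mathcal V=\mathcal E_k$, the matrices (2.4) are then $H$, $H^TH+aa^T$, and $HH^T+bb^T$. Hence the extracted pair depends only on $S$.

For $k<p-1$ and real $\chi,\psi,\omega,\gamma,\zeta$, we extend $S$ to the state $S_+$ given by
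$$H_+=\begin{pmatrix}H&b\cos\psi\\a^T\cos\chi&\omega\end{pmatrix},\qquad a_+=(a\sin\chi,\;\gamma),\qquad b_+=(b\sin\psi,\;\zeta).\tag{4.1}$$
A matrix that has the state $S_+$, with vectors $g_+,h_+$, also has the state $S$, with $g=(\cos\chi,\,g_+\sin\chi)$ and $h=(\cos\psi,\,h_+\sin\psi)$. For $k=p-1$ we fix $\chi=\psi=0$ and form only $H_+$. This is a $p\times p$ matrix with the state $S$.

The degenerate process has this form. Let $Y_k=[y_1\ \cdots\ y_k]$, $Y=Y_p$, and $B^0(z)=Y^TD$. By (3.2), the lower left $(p-k)\times k$ block of $B^0(z)$ has just one nonzero entry, $d_k\sin\phi_k$, in its top right corner. For $i\le k<j$ we have $y_i^Te_j=(y_i^Tx_k)(x_k^Te_j)$. So $B^0(z)$ has a state $S_k^0(z)$ of each order $k<p$, with
$$a=d_k\sin\phi_k\,e_k,\qquad b=\sin\phi_k\,\|Dx_{k+1}\|\,Y_k^Tx_k.$$
Here $g$ is the first coordinate vector, and $h$ consists of the last $p-k$ entries of $Dx_{k+1}/\|Dx_{k+1}\|$.

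Using (3.2) once more and comparing blocks, we see that for $k<p-1$ the state $S_{k+1}^0(z)$ is the extension of $S_k^0(z)$ with $\chi=0$,
$$\psi=\arccos\frac{\theta_{k+1}}{\|Dx_{k+1}\|},\qquad\gamma=d_{k+1}\sin\phi_{k+1},\tag{4.2}$$
and certain $\omega,\zeta$ that depend continuously on $z$. For $k=p-1$ we have $g=h=1$, and $B^0(z)$ is a final extension of $S^0_{p-1}(z)$.

### 4.2. One step of the construction

Given a state $S$ of order $k$, vectors $u,v\in\mathbb R^k$, and numbers $\psi,\gamma,\varepsilon$, put $\theta=u^THv$. We seek $\widetilde u,\widetilde v\in\mathbb R^{k+1}$ and numbers $\alpha,\beta,\omega,\chi,\zeta$ with
$$H_+\widetilde v=\theta\widetilde u+\alpha u,\qquad H_+^T\widetilde u=\theta\widetilde v+\beta v,\tag{4.3}$$
$$u^T\widetilde u=v^T\widetilde v=1,\qquad e_{k+1}^T\widetilde v=\varepsilon,\tag{4.4}$$
$$a_+^T\widetilde v=0,\qquad b_+^T\widetilde u=0.\tag{4.5}$$
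These are $2k+7$ equations in $2k+7$ unknowns. For $k=p-1$ we omit (4.5) and the unknowns $\chi,\zeta$.

Apart from the condition involving $\varepsilon$, these equations are just (2.3) for any matrix with the state $S_+$, or for $H_+$ itself if $k=p-1$. Lemma 3.2 therefore supplies a solution when
$$S=S_k^0(z),\qquad u=Y_k^Tx_k,\qquad v=e_k,\qquad\varepsilon=0,$$
with $\psi,\gamma$ as in §4.1. We call it the *degenerate solution*. It has $\chi=0$, $\widetilde v=e_k$, and $\widetilde u=u+\tan\phi_k\,e_{k+1}$.

**Lemma 4.2.** *At the degenerate solution, the Jacobian of (4.3)–(4.5) with respect to the unknowns is nonsingular.*

*Proof.* Let $(\dot u,\dot v,\dot\alpha,\dot\beta,\dot\omega,\dot\chi,\dot\zeta)$ be in its kernel, where $\dot u,\dot v$ are the variations of $\widetilde u,\widetilde v$. Since $\chi=0$, the variation of $H_+$ is $\dot\omega\,e_{k+1}e_{k+1}^T$. From (4.3) and (4.4) we obtain
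$$H_+\dot v=\theta\dot u+\dot\alpha u,\qquad H_+^T\dot u+\dot\omega\tan\phi_k\,e_{k+1}=\theta\dot v+\dot\beta e_k,$$
together with $u^T\dot u=0$ and $\dot v\in\mathcal E_{k-1}$.

Multiplying the first equation by $u^T$ gives $\dot\alpha=x_k^TD\dot v=0$. Hence $\theta\dot u=H_+\dot v$. Because $D\dot v\in\mathcal E_{k-1}\subset\mathcal X_{k+1}$, we have $H_+^TH_+\dot v=D^2\dot v$. The second equation becomes
$$(D^2-\theta^2I)\dot v=\theta\big(\dot\beta e_k-\dot\omega\tan\phi_k\,e_{k+1}\big).$$
The left side lies in $\mathcal E_{k-1}$ and the right side is orthogonal to that space, so both vanish. Thus $\dot\beta=\dot\omega=0$. By (3.1), $\dot v=0$, and so $\dot u=0$.

If $k<p-1$, equations (4.5) now give $\dot\chi\,d_k\sin\phi_k=0$ and $\dot\zeta\tan\phi_k=0$. So $\dot\chi=\dot\zeta=0$. $\square$

### 4.3. Proof of Theorem 4.1

It suffices to treat $A=D$. Indeed, $\widehat U$ and $\widehat V$ map an exact run for $D$ to one for $A$. In the directions orthogonal to their ranges, the operator in (2.2) is $-\theta_kI$, so regularity is preserved as well. Denote the given data by $z^0$.

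*Construction of a family of matrices.* Let $(z,\varepsilon)$ be close to $(z^0,0)$, and start with $S_1=S_1^0(z)$. Having found $S_k$, let $(u,v)$ be the pair extracted from it, with its sign fixed by continuity. Take $\psi,\gamma$ as in §4.1 for the data $z$.

The system (4.3)–(4.5) is smooth in the unknowns and in $(S,u,v,\psi,\gamma,\varepsilon)$. By Lemma 4.2 and the implicit function theorem, it has a unique solution near the degenerate solution for $z^0$, and this solution depends continuously on those parameters. It defines $S_{k+1}$ by (4.1), or, in the last step, a matrix $B(z,\varepsilon)$.

The extraction is continuous and there are finitely many steps. So all these quantities are defined and continuous on a neighborhood of $(z^0,0)$. We claim that, after shrinking this neighborhood,
$$B(z,0)=B^0(z).$$
Indeed, suppose that $\varepsilon=0$ and $S_k=S_k^0(z)$. By compatibility, the extracted pair is $(Y_k^Tx_k,e_k)$. The degenerate solution for $z$ then solves the system, and by local uniqueness it is the solution that we selected. The claim follows by induction.

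*An exact run for each $\varepsilon\ne0$.* The matrix $B=B(z,\varepsilon)$ has all the states $S_1,\dots,S_{p-1}$. So the pair used in step $k$ of the construction is the pair $(u_k,v_k)$ that is extracted for $B$ from $\mathcal E_k,\mathcal E_k$. The vectors $\widetilde u,\widetilde v\in\mathcal E_{k+1}$ found in that step solve (2.3) for $B$. Entry $k+1$ of $\widetilde u$ is close to $\tan\phi_k>0$, and that of $\widetilde v$ equals $\varepsilon$. For $\varepsilon\neq0$, the spaces $\mathcal U_k=\mathcal V_k=\mathcal E_k$ therefore form an exact run of length $p$ for $B$.

*Restoring the data.* Let $\Phi_\varepsilon(z)\in\mathbb R^{2p-1}$ consist of the singular values of $B(z,\varepsilon)$, ordered in the same pattern as the given $d_j$, followed by the numbers $u_k^TB(z,\varepsilon)v_k$, $k<p$. On a small closed ball $K$ centered at $z^0$, this map is jointly continuous in $z$ and $\varepsilon$, and $\Phi_0(z)=z$. Consequently
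$$\eta(\varepsilon):=\max_{z\in K}\|\Phi_\varepsilon(z)-z\|\to0\qquad(\varepsilon\to0).$$
For small $\varepsilon$, the continuous map $z\mapsto z^0+z-\Phi_\varepsilon(z)$ sends $K$ into itself. Brouwer's theorem gives a fixed point $z_\varepsilon$, which satisfies
$$\Phi_\varepsilon(z_\varepsilon)=z^0,\qquad\|z_\varepsilon-z^0\|\le\eta(\varepsilon).$$
Thus $B_\varepsilon:=B(z_\varepsilon,\varepsilon)$ has exactly the singular values of $D$, and its run has exactly the prescribed values $\theta_k$.

*Return to $D$.* As $\varepsilon\to0$ we have $B_\varepsilon\to Y^TD$. The singular values are simple and positive, so we can write $B_\varepsilon=Y_\varepsilon^TDZ_\varepsilon$ with orthogonal matrices $Y_\varepsilon\to Y$ and $Z_\varepsilon\to I$. Multiplying the left vectors of the run by $Y_\varepsilon$ and the right vectors by $Z_\varepsilon$ gives an exact run for $D$. It satisfies (a), and it satisfies (b) for small $\varepsilon\ne0$.

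By (2.1),
$$\|r_k\|^2\to d_k^2+\|Dx_k\|^2-2\theta_k^2.\tag{4.6}$$
Since $\|Dx_k\|>\theta_k$ by (3.2), this proves (c).

Finally, (2.3) is a square linear system for $(\widetilde u,\widetilde v,\alpha,\beta)$ whose matrix depends continuously on $(u,v)$. Under (3.5) it is nonsingular in the limit, by Lemma 3.2. It is then nonsingular for small $\varepsilon$. $\square$

## 5. Consequences for convergence

In this section we use the standard extraction. Each run of Theorem 4.1 then finds the wanted triple exactly in step $p$.

### 5.1. The smallest singular value

The smallest singular value of $H_k=U_k^TAV_k$ lies in $[0,\sigma_k]$, by [3, Th. 4.3]. Up to the boundary of this range, there is no further restriction, and no relation between different steps.

**Theorem 5.1.** *Let $0<\theta_k<\sigma_k$ for $1\le k<p$, and let $\delta>0$. There is an exact run of standard JDSVD for the smallest singular value of $A$ whose approximations in steps $1,\dots,p-1$ are $\theta_1,\dots,\theta_{p-1}$. In these steps,*
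$$\|r_k\|^2>\sigma_k^2-\theta_k^2\qquad\text{and}\qquad\|V_k^Tv_{*,p}\|<\delta.$$
*The run can be taken regular for almost every such sequence, and in particular whenever all $\theta_k<\sigma_p$.*

*Proof.* Take $d_k=\sigma_k$. Then $\theta_k<d_k<d_j$ for $j<k$, so (3.1) holds and the extraction is compatible. Apply Theorem 4.1, noting that $e_p\perp\mathcal E_k$.

If all $\theta_k<\sigma_p$, every term of $\Delta_k$ is positive. Moreover, $\Delta_k$ is a rational function of $\theta_1,\dots,\theta_{p-1}$, and we have just seen that it is not identically zero. So (3.5) fails only on a set of measure zero. $\square$

### 5.2. Accurate starting vectors

In Theorem 5.1 the right starting vector is poor. The opposite ordering shows that excellent starting vectors give no protection.

**Theorem 5.2.** *Let $p\ge3$, $\delta>0$, and $\theta_2,\dots,\theta_{p-1}\in(0,\sigma_p)$. There is a regular exact run of standard JDSVD for the smallest singular value with*
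$$\|u_1-u_{*,p}\|<\delta,\qquad\|v_1-v_{*,p}\|<\delta,$$
*such that, for $2\le k<p$, the approximation in step $k$ is $\theta_k$ and*
$$|u_k^Tu_{*,p}|<\delta,\qquad|v_k^Tv_{*,p}|<\delta,\qquad\|r_k\|^2>\sigma_{p-k+1}^2-\theta_k^2.$$

*Proof.* Take $d_k=\sigma_{p-k+1}$. Choose $\theta_1<d_1$ so close to $d_1$ that $\|x_1-e_1\|<\delta/2$. Every $\theta_k$ is smaller than every $d_j$, so the extraction is compatible. All terms of $\Delta_k$ are negative. For $k\ge2$, both $x_k$ and $e_k$ are orthogonal to $e_1$. Apply Theorem 4.1 with $\delta/2$. $\square$

The cubic estimate in the proof of [3, Prop. 6.2] concerns the updated vectors $u+s$ and $v+t$. Theorem 5.2 shows that, for each of our matrices with $p\geq 3$, it does not carry over to the vectors selected by the standard extraction. The selection can stay wrong until the search spaces are full.

### 5.3. Optimal bounds

Exact corrections do impose a restriction on the other singular values $\theta_1^{(k)}\ge\dots\ge\theta_k^{(k)}$ of $H_k$. At most one singular value of $H_k$ can lie below $\sigma_p$.

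**Proposition 5.3.** *In every exact run,*
$$\sigma_{j+p-k+1}\le\theta_j^{(k)}\le\sigma_j\qquad(1\le j\le k\le p).\tag{5.1}$$
*For every $\delta>0$, there is a regular run that attains all upper bounds with $k<p$ to within $\delta$, and another that does so for all lower bounds.*

*Proof.* After transposing if necessary, assume $n=p$. The space $\mathcal V_k$ is spanned by $v_1,\widetilde v_1,\dots,\widetilde v_{k-1}$. By (2.3), $A\widetilde v_i\in\mathcal U_k$ for $i<k$. Hence $R=(I-U_kU_k^T)AV_k$ has rank at most one. Since
$$H_k^TH_k=V_k^TA^TAV_k-R^TR,$$
Lemma 2.2 gives (5.1). The lower bound for $j=k$ is trivial.

For sharpness we use (3.3) and Theorem 4.1(b), with the extraction for the smallest singular value. For the upper bounds, take $d_k=\sigma_k$ and $\theta_k\in(\sigma_{k+1},\sigma_k)$ close to $\sigma_k$. For the lower bounds, take $d_k=\sigma_{p-k+1}$ and $\theta_k$ close to zero. In both cases all terms of $\Delta_k$ are negative. $\square$

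### 5.4. The largest singular value

By (5.1), the approximation to $\sigma_1$ in step $k$ is at least $\sigma_{p-k+2}$. This is the lower envelope of the convergence curves of [3, Alg. 4.1], and a single run can approach it in all steps $k<p$.

**Theorem 5.4.** *Let $\sigma_{p-k+2}<\theta_k<\sigma_{p-k+1}$ for $1\le k<p$. There is a regular exact run of standard JDSVD for the largest singular value with these approximations and*
$$\|r_k\|^2>2(\sigma_{p-k+1}^2-\theta_k^2)\qquad(1\le k<p).$$
*In particular, if the stopping tolerance satisfies*
$$\mathrm{tol}^2<2\min_{2\le j\le p}(\sigma_j^2-\sigma_{j+1}^2),$$
*then there are starting vectors for which the algorithm takes exactly $p$ steps.*

*Proof.* Take $d_k=\sigma_{p-k+1}$. Then $\theta_k>d_j$ for $j<k$, so the extraction is compatible. All terms of $\Delta_k$ are negative. Because $\|Dx_k\|>d_k$, the residual bound follows from (4.6). For the last statement, choose $\theta_k$ close to $\sigma_{p-k+2}$. $\square$

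For the matrices $\operatorname{diag}(1,\dots,n)$ used in [3, §8], all $n$ steps can thus be needed for any tolerance below $\sqrt2$.

**Example 5.5.** Large gaps do not help. Let $\sigma_j=q^{j-1}$ with $0<q<1/2$, and take $\theta_k=2qd_k$ in the proof above. Then
$$(e_p^Tx_k)^2=(1-4q^2)^{p-k}>1-4pq^2.$$
The limit in (4.6) is larger than $d_p^2(e_p^Tx_k)^2$, and $d_p=1$. We obtain a run with
$$(u_1^Tu_{*,1})^2>1-4pq^2,\qquad\|r_k\|^2>(1-4pq^2)\,\|A\|^2\qquad(1\le k<p).$$
For small $q$, the left starting vector is almost exact, yet the residual norm stays of the size of $\|A\|$ until the last step.

## 6. Other variants of the method

### 6.1. Harmonic and refined extraction

The following extractions for the smallest singular value were proposed in [3, §§4.3–4.4] and [4]. We describe them by means of (2.4).

1. *Refined:* $c$ and $f$ are eigenvectors for the smallest eigenvalues of $\widetilde G$ and $G$, with signs such that $c^THf\ge0$.
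2. *One-sided harmonic:* $f$ is as in item 1 and $c$ is a positive multiple of $H^{-T}f$, or the same with left and right interchanged.
3. *Double-harmonic:* $c$ and $f$ are the normalized halves of an eigenvector for the largest eigenvalue $\lambda$ of
$$\begin{pmatrix}0&H\\H^T&0\end{pmatrix}w=\lambda\begin{pmatrix}\widetilde G&0\\0&G\end{pmatrix}w.$$

**Proposition 6.1.** *Let these extractions be used with $\theta=u^TAv$ and the correction equation (2.2). Theorem 5.1 holds for the refined and one-sided harmonic extractions. It holds for the double-harmonic extraction if, in addition, $\theta_k>\sigma_k^2/\sigma_{k-1}$ for $2\le k<p$.*

*Proof.* Only compatibility has to be checked. For $d_k=\sigma_k$ we have $\|Dx_k\|<\sigma_k$. So in (3.3), the last diagonal entries of $G$ and $\widetilde G$ are strictly the smallest, and $H$ is positive diagonal.

The eigenvalues in item 3 are $\pm1/\sigma_j$ for $j<k$, and $\pm\theta_k/(\sigma_k\|Dx_k\|)$. Under the additional assumption, the positive one of the last two is strictly the largest.

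In every case, $(x_k,e_k)$ is selected through simple eigenvalues and strict inequalities. These persist under small perturbations. $\square$

Since $\sigma_k^2/\sigma_{k-1}<\sigma_k$, each of these variants can need all $p$ steps for the given matrix.

### 6.2. One search space versus two

In [3, §7.1], a fixed target $\tau$ may replace $\theta$ on the left side of (2.2). A small positive target is suggested for the smallest singular value. If $\theta_k=\tau$ in every step, this replacement changes nothing, so our runs are also runs of the method with a target.

We compare with exact JD on $M$ with the same target, started with $w_1=(u_1,v_1)/\sqrt2$ as in [3, §7.3]. This method selects the Ritz pair $(\vartheta,w)$, $\|w\|=1$, with $\vartheta$ nearest to $\tau$. It expands its search space with $(M-\tau I)^{-1}w$, which is the expansion given by its correction equation whenever that equation is solvable [12].

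**Theorem 6.2.** *Let $\delta>0$. For every sufficiently small $\tau>0$ there are starting vectors $u_1,v_1$ with the following properties.*

*(a) Standard JDSVD for the smallest singular value, with target $\tau$, has a regular exact run with $\|r_k\|>\sigma_p$ for all $k<p$.*

*(b) In step 4, exact JD on $M$ with target $\tau$ has $\big||\vartheta|-\sigma_p\big|<\delta$ and $\|Mw-\vartheta w\|<\delta$.*

*Proof.* Apply Theorem 4.1 with $d_k=\sigma_k$, all $\theta_k=\tau$, and accuracy $\tau$ in its part (b). For small $\tau$ the run is regular, and $\|r_k\|^2>\sigma_k^2-\tau^2>\sigma_p^2$. This proves (a).

As $\tau\to0$, all $\phi_k$ tend to $\pi/2$. Hence $x_1\to e_p$ and
$$w_1\to(u_{*,p},v_{*,1})/\sqrt2.$$
This limit has nonzero components along exactly four eigenvectors of $M$, with the distinct eigenvalues $\pm\sigma_1$ and $\pm\sigma_p$. All vectors involved lie in the range of $M$, on which $M$ is invertible. Put $\mathcal W_k=\mathcal K_k((M-\tau I)^{-1},w_1)$. For small $\tau$, the space $\mathcal W_4$ has dimension four, and it converges to the span of these eigenvectors. Its Ritz pairs converge to the four eigenpairs. So (b) follows once we know that $\mathcal W_4$ is the fourth search space of JD.

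Suppose that the $k$-th search space is $\mathcal W_k$, where $k\le3$. Then $y=(M-\tau I)^{-1}w\in\mathcal W_{k+1}$, and we have to exclude $y\in\mathcal W_k$. In that case the Galerkin condition would give
$$1=w^T(M-\tau I)y=(\vartheta-\tau)\,w^Ty.$$
So $\vartheta\ne\tau$, and by the choice of $\vartheta$, the target is not a Ritz value. Projecting $(M-\tau I)y=w$ onto $\mathcal W_k$ then yields $y=w/(\vartheta-\tau)$. Thus $w\in\mathcal W_3$ is an eigenvector of $M$. But then a nonzero polynomial of degree at most three in $(M-\tau I)^{-1}$ annihilates $w_1$, which contradicts $\dim\mathcal W_4=4$. $\square$

So, from the same starting vectors, two search spaces can require $p/4$ times as many steps as one.

### 6.3. Restarting

Fix a maximal dimension $\ell$ with $2\le\ell<p$. Whenever the search spaces reach dimension $\ell$, we perform the extraction and then restart, as in [3, §7.6]. We keep fewer than $\ell$ of the approximate singular pairs obtained from $H$, including the smallest one. The failure in Theorem 5.2 can now last forever. The proof is independent of §4.

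**Theorem 6.3.** *Arbitrarily close to $(u_{*,p},v_{*,p})$ there are starting vectors for which restarted exact standard JDSVD for the smallest singular value behaves as follows. Every correction is unique and expands both search spaces. The numbers $\rho_k=\theta_k^2/\sigma_p^2$ lie in $(0,1)$, and for all $k\ge1$*
$$\frac{\rho_{k+1}}{1-\rho_{k+1}}\le\frac{\rho_k^3}{1-\rho_k},\qquad\|r_k\|^2\ge2\sigma_p^2(1-\rho_k).\tag{6.1}$$
*Thus $\theta_k$ decreases to zero at least cubically, and the residual stays bounded away from zero.*

*Proof.* We work in the spans of $\ell+1$ pairs of singular vectors, including the smallest pair. In the other directions the operator in (2.2) is nonsingular whenever $0<\theta<\sigma_p$. So we may assume that $p=\ell+1$ and $A=D=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. Put
$$\widehat D=\operatorname{diag}(0,\sigma_2,\dots,\sigma_p),\qquad L=\widehat D^2.$$
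We show by induction that the search spaces, of current dimension $i\le\ell$, satisfy
$$\mathcal U=\mathcal K_i(L,g),\qquad\mathcal V=\widehat D\,\mathcal U,\qquad\theta<\sigma_p,\tag{6.2}$$
for some $g$ without zero entries. By Lemma 2.3(a), such a space $\mathcal U$ does not contain $e_1$, so $\widehat D$ is injective on it.

*Start.* Normalize $e_p+\eta e_1+\eta^2(e_2+\dots+e_{p-1})$ to obtain $u_1$, and normalize $\widehat Du_1$ to obtain $v_1$. Both tend to $e_p$ as $\eta\to0$. Moreover, $\theta_1^2=\sigma_p^2(1-\eta^2)+O(\eta^4)$. So (6.2) holds for small $\eta>0$.

*Extraction and restart.* Under (6.2) we have $VH^T=\widehat DU$, and hence $HH^T=U^TLU$. The approximate left singular vectors are therefore the Ritz vectors of $L$ in $\mathcal U$. Each approximate triple satisfies $\widehat Du=\theta v$ with $\theta>0$. The selected $\theta$ is the minimum of $\|\widehat Du\|$ over unit vectors in $\mathcal U$. A restart takes place at dimension $p-1$, so it preserves (6.2) by Lemma 2.3(b) and (c).

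*The correction.* The matrix $D^2-\theta^2I$ is positive definite. Put
$$\widetilde v=\kappa(D^2-\theta^2I)^{-1}v,\qquad\widetilde u=D\widetilde v/\theta,$$
with $\kappa>0$ chosen so that $v^T\widetilde v=1$. Both vectors are orthogonal to $e_1$. Consequently
$$u^T\widetilde u=(\widehat Du)^T\widetilde v/\theta=1,\qquad D\widetilde u=\widehat D\widetilde u=\theta\widetilde v+(\kappa/\theta)v.$$
They solve (2.3), and the expansion preserves the relation $\mathcal V=\widehat D\,\mathcal U$.

For uniqueness, write $u=\sum_j\xi_je_j$ and suppose that $Dt=\theta s+\alpha u$, $Ds=\theta t+\beta v$, and $u^Ts=v^Tt=0$. Then
$$(D^2-\theta^2I)t=\theta(\alpha+\beta)v+\alpha\sigma_1\xi_1e_1.$$
The condition $v^Tt=0$ gives $\alpha+\beta=0$. Hence
$$\alpha=u^TDt=\alpha\,\frac{\sigma_1^2\xi_1^2}{\sigma_1^2-\theta^2}.$$
Since $u\ne\pm e_1$, we have $\sigma_1^2\xi_1^2+\theta^2=\|Du\|^2<\sigma_1^2$. So $\alpha=0$, and then $t=s=0$.

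*The decrease of $\theta$.* The vector $\widetilde u$ is a nonzero multiple of $L(L-\theta^2I)^{-1}u$. With $\rho=\theta^2/\sigma_p^2$, the expanded left space therefore contains
$$y=u-(1-\rho)L(L-\theta^2I)^{-1}u=\xi_1e_1+\rho\sum_{j\ge2}\frac{\sigma_j^2-\sigma_p^2}{\sigma_j^2-\theta^2}\,\xi_je_j.$$
The fractions lie in $[0,1]$. It follows that $\|\widehat Dy\|^2\le\rho^2\theta^2$ and
$$\sigma_p^2\|y\|^2-\|\widehat Dy\|^2\ge\sigma_p^2\xi_1^2-\sum_{j\ge2}(\sigma_j^2-\sigma_p^2)\xi_j^2=\sigma_p^2-\theta^2.$$
So $\rho'=\|\widehat Dy\|^2/(\sigma_p^2\|y\|^2)$ is less than one and satisfies
$$\frac{\rho'}{1-\rho'}\le\frac{\rho^3}{1-\rho}.$$
In particular $\rho'<\rho$. Since $u$ minimizes $\|\widehat Du\|$ over the unit vectors in $\mathcal U$, this shows that $\widetilde u\notin\mathcal U$.

Both $\mathcal U$ and $\widetilde u$ lie in $\mathcal K_{i+1}(L,(L-\theta^2I)^{-1}g)$. By counting dimensions, this is the new left space. Its generator has no zero entry and $i+1\le\ell$, so the new right space also has dimension $i+1$. The new value of $\rho$ is at most $\rho'$. This proves (6.2) for the next step, and the first inequality in (6.1). The second follows from (2.1). $\square$

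## 7. Conclusions

For a matrix with simple positive singular values, the approximations of exact standard JDSVD to the smallest singular value can fill the interior of the range allowed by [3, Th. 4.3]. The bounds (5.1) are optimal for each such matrix, and all $p$ steps can be needed at either end of the spectrum. With restarts at a fixed dimension below $p$, the standard variant is not even locally convergent to the smallest triple.

These are worst-case results in exact arithmetic. The regular runs of §5 depend continuously on their starting vectors, so their strict residual bounds hold on open sets. We have not estimated the size of these sets, and we make no claim about random starting vectors or a fixed number of inner iterations. The starting vectors in Theorem 6.3 come from a set of lower dimension. The oblique correction equations of [3, §7.2] and the target-dependent harmonic extractions of [6] are not covered by Proposition 6.1.
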